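# Separability and Convergence in Autobidding Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autobidders that adjust their bids to meet return-over-spend constraints in second price auctions can cycle and even behave chaotically. Simulations suggest that the structure of the market decides whether they do. We determine exactly which structures rule this out. Call values *separable* if, on the items a bidder targets, her value is a bidder factor times an item factor. We prove that with separable values and an arbitrarily small amount of smoothly priced outside inventory, every trajectory converges to a unique equilibrium. This holds for any number of bidders, any targeting pattern, any reserves and learning rates, and for multi-slot VCG auctions. Conversely, every connected non-separable value matrix with at least three bidders oscillates robustly for some choice of targets, supplies, targeting and outside inventory. In particular, a connected bidder–item graph with at least three bidders forces convergence if and only if it is a tree.

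## 1 Introduction

A large share of the bids in internet advertising is placed by autobidders [2]. An autobidder scales an advertiser's values by a multiplier. It raises the multiplier when the advertiser's return-over-spend (ROS) constraint is slack and lowers it when the constraint is violated. Equilibrium analysis of these markets presumes that the adjustment eventually stops.

Paes Leme, Piliouras, Schneider, Spendlove and Zuo [13] showed that it need not. They proved convergence for two bidders with smooth values, observed cycles with three, and simulated linear systems and boolean circuits with more. Anagnostides, Gemp, Piliouras and Spendlove [3] went on to produce chaos. These results construct bad markets. We ask the complementary question: which markets are safe?

**Market Structure.** Paes Leme et al. approached this question through *motifs*, small graphs in which one bidder represses another by setting her price. In their simulations odd cycles oscillate and even cycles settle. They also identified the obstacle to a theory. A rival's higher bid hurts a bidder when it raises her price, but helps her when it takes a loss-making item off her hands. The interactions therefore have no fixed sign, and the theory of monotone systems does not apply.

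The deciding quantity turns out to be the *gain* of a cycle, the product of the value ratios around it. Consider two markets, with rows for bidders and columns for items:

$$\begin{bmatrix}2&1&0\\0&2&1\\1&0&2\end{bmatrix}\qquad\qquad \begin{bmatrix}2&1&0\\0&2&1\\8&0&2\end{bmatrix}.$$

The first is the oscillator of [13], and its gain is $2\cdot2\cdot2=8$. The second has the same graph and gain $2\cdot 2\cdot\frac28=1$. All gains equal $1$ exactly when the values are separable, meaning $v_{ij}\in\{0,a_id_j\}$. This is the product form familiar from sponsored search [6], combined with arbitrary keyword targeting.

**Our Results and Techniques.** Our main result (Theorem 2.2) is that separability is exactly the condition on values that guarantees convergence.

In Section 4 we prove a statement about all markets with smoothly priced outside inventory: along any trajectory, the bidders who fail to converge, if there are any, span a cycle of gain different from $1$. For separable values we obtain a unique equilibrium that attracts every trajectory. The targeting graph may be dense, and no bound is imposed on how strongly bidders affect one another.

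The proof studies each bidder's *floor*, the lowest multiplier she keeps returning to. Separability lets us compare floors across the whole market. The oscillating bidders with the lowest floors face constant prices from below and can only lose money by climbing. This yields a Lyapunov function for some of them, and hence a contradiction.

In Section 5 we prove the converse. Every connected non-separable matrix with at least three bidders contains one of three motifs, and we build an oscillator on each, for every gain other than $1$. Even cycles are included, so the parity pattern in [13] is not a property of the graph alone.

Two limitations should be stated. With no outside inventory at all, we prove a weaker conclusion (Theorem 4.4). Also, our oscillators use widely separated scales. They survive perturbation, but we make no claim about how often they occur.

### 1.1 Other Related Work

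**Convergence of Bidding Dynamics.** The closest positive results concern budget pacing. Balseiro and Gur [5] assume that expected spending is strongly monotone. Afiouni and Kroer [1] assume that a bidder's own multiplier affects her spending more than all rival multipliers together, and they note that this fails in finite markets away from ties. We need neither assumption. Lucier et al. [12] give welfare guarantees that do not require convergence. For general values, Li and Tang [11] prove that equilibria are PPAD-hard to find, and Yang, Kumar and Kroer [15] show that fluctuating multipliers cause regret. We follow [11] in letting ties be split fractionally.

**Cycles and Oscillation.** Gouzé [9] and Snoussi [14] relate oscillation to cycles in the interaction graph when the interactions have fixed signs. Examining a trajectory where it attains its limit inferior is the fluctuation method of [10]. Cycle gains come from the theory of gain graphs [16]. Shaping a bidder's utility by a continuum of items with fixed prices is a device of [3]. The biological model behind the motifs of [13] is the repressilator [7].

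## 2 Setting: ROS Systems with Outside Inventory

There are $n$ bidders and finitely many items. Bidder $i$ has value $v_{ij}\ge0$ for item $j$, with her ROS target normalized to $1$. She *wants* $j$ if $v_{ij}>0$. She chooses a multiplier $m_i\ge1$ and bids $b_{ij}=m_iv_{ij}$.

**Auction.** Item $j$ has $k_j\geq 1$ identical units and a reserve $r_j\ge0$. An allocation $x$ is *admissible* at $m$ if, for each $j$, it maximizes $\sum_i x_{ij}(b_{ij}-r_j)$ subject to
$$0\le x_{ij}\le1,\qquad \sum_i x_{ij}\le k_j,\qquad x_{ij}=0\ \text{ whenever } v_{ij}=0.$$
Bidder $i$ pays $\pi_{ij}(m)$ per unit, the larger of $r_j$ and the $k_j$-th highest competing bid (zero if there is none). Thus $x_{ij}=1$ if $b_{ij}>\pi_{ij}$, and $x_{ij}=0$ if $b_{ij}<\pi_{ij}$.

The case $k_j=1$ is the second price auction. A VCG position auction with click rates $\gamma_1\ge\gamma_2\ge\cdots$ is also covered. It is a collection of items, of which the $k$-th has $k$ units and values scaled by $\gamma_k-\gamma_{k+1}$.

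**Outside Inventory.** A bidder may also buy items on which she faces only fixed prices. If their price-to-value ratios have density $\varphi_i$, measured by value, they give her utility
$$h_i(m_i)=h_i(1)-\int_1^{m_i}(t-1)\varphi_i(t)\,dt. \tag{1}$$
We allow any continuous nonincreasing $h_i$ with $h_i(1)\ge0$. A market is *regular* if every $h_i$ is strictly decreasing and tends to $-\infty$.

Regularity is preserved when the outside inventory is scaled by any positive constant, however small. It supplies the two properties that the two-bidder theorem of [13] also relies on: bounded orbits, and utility that strictly decreases in one's own multiplier.

**Autobidding Dynamics.** With learning rates $\kappa_i>0$, the dynamics is
$$\dot m_i=\kappa_iU_i(m,x),\qquad U_i(m,x)=h_i(m_i)+\sum_jx_{ij}\big(v_{ij}-\pi_{ij}(m)\big). \tag{2}$$
A *solution* is a locally Lipschitz curve in $[1,\infty)^n$ that satisfies (2) at almost every time for some admissible $x$. This includes every way of breaking ties. An *equilibrium* is a constant solution. The finite model of [13] has $k_j=1$, $r_j=0$, $\kappa_i=1$ and $h_i=0$.

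Since $U_i\ge0$ when $m_i=1$, solutions exist from every starting point and for all positive time [4]. In a regular market, fix $M$ with $h_i(M)+\sum_jv_{ij}<0$ for all $i$. Every solution then enters $[1,M]^n$ and stays there.

**Separability.** The *graph* of $v$ joins each bidder to the items she wants. A cycle $i_1,j_1,i_2,\dots,i_p,j_p,i_{p+1}=i_1$ has *gain*
$$\rho=\prod_{t=1}^p\frac{v_{i_{t+1}j_t}}{v_{i_tj_t}},$$
and it is *unbalanced* if $\rho\ne1$. A set $A$ of bidders is *separable* if there are $a_i,d_j>0$ with $v_{ij}\in\{0,a_id_j\}$ for all $i\in A$ and all $j$. We call $v$ separable if the set of all bidders is. The following fact is standard.

**Lemma 2.1.** *A set $A$ is separable if and only if no unbalanced cycle has all its bidders in $A$.*

*Proof.* If $v_{ij}=a_id_j$ on every edge, the factors cancel around each cycle. Conversely, choose the factors successively along a spanning forest. Each remaining edge closes a cycle of gain $1$, so it also satisfies $v_{ij}=a_id_j$. ∎

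Changing an ROS target rescales a row of $v$, changing a supply rescales a column, and narrowing a campaign's targeting deletes entries. Accordingly, a market is *built on* $v$ if its values satisfy $v'_{ij}\in\{0,\ \sigma_jv_{ij}/\tau_i\}$ for some $\sigma_j,\tau_i>0$. Its other parameters are arbitrary.

**Theorem 2.2.** *Let $v$ have a connected graph and at least three bidders. The following are equivalent.*

1. *$v$ is separable.*
2. *Every regular market built on $v$ has a unique equilibrium, and all solutions converge to it.*
3. *In every regular market built on $v$, every solution converges.*

**Corollary 2.3.** *Let $G$ be a connected bidder–item graph with at least three bidders. All solutions of all regular markets with graph $G$ converge if and only if $G$ is a tree.*

## 3 Basics of differential inclusions

We review the facts we need and refer to [4, 8] for background. Equation (2) has the form $\dot\xi\in F(\xi)$, where $F$ is locally bounded, has a closed graph, and takes nonempty convex values. An *$\eta$-solution* is a locally Lipschitz curve for which $(\xi,\dot\xi)$ is within distance $\eta$ of the graph of $F$ at almost every time.

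**Fact 3.1** (Arzelà–Ascoli and the convergence theorem of [4, §1.4]). *Let $\eta_k\to0$. Let $\xi_k$ be $\eta_k$-solutions in a fixed compact set, defined on intervals that exhaust an interval $I$. Then a subsequence converges locally uniformly to a solution on $I$.*

An *entire* solution is one defined for all $t\in\mathbb R$. A compact set $K$ is *invariant* if each of its points lies on an entire solution contained in $K$. By Fact 3.1, the $\omega$-limit set of a bounded solution is invariant. So is the union of all entire solutions contained in a compact box.

**Fact 3.2.** *For an entire solution $\xi$, every limit point of $(\xi(0)-\xi(-t))/t$ as $t\downarrow0$ lies in $F(\xi(0))$.*

Indeed, for small $t$ this quotient is an average of vectors close to the convex set $F(\xi(0))$.

## 4 Convergence of Separable ROS Systems

The results of this section need neither connectivity nor a restriction on $n$. Proofs omitted here are in Appendix A.

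**Theorem 4.1.** *If a solution in a regular market does not converge, then there is an unbalanced cycle none of whose bidders has a convergent multiplier.*

**Theorem 4.2.** *A regular market with separable values has a unique equilibrium, and every solution converges to it.*

### 4.1 Floors

Let $K$ be a compact invariant set. The *floor* of bidder $i$ is $\ell_i=\min_{m\in K}m_i$. She is *active* if $m_i$ is not constant on $K$. The next lemma does not assume regularity.

**Lemma 4.3.** *Suppose the set $A$ of active bidders is nonempty and separable. Then there are a nonempty $S\subseteq A$ and weights $\lambda_i>0$ such that $\Phi(m)=\sum_{i\in S}\lambda_i(m_i-\ell_i)$ vanishes at some point of $K$, and along every solution in $K$,*
$$\frac{d}{dt}\Phi(m)\le-\sum_{i\in S}\lambda_i\kappa_i\big(h_i(\ell_i)-h_i(m_i)\big)\le 0\quad\text{almost everywhere}. \tag{3}$$

*Proof.* **Choosing $S$.** Write $v_{ij}\in\{0,a_id_j\}$ for $i\in A$. Put $\theta=\min_{i\in A}a_i\ell_i$ and $L_j=\theta d_j$. Throughout $K$, every active bidder who wants $j$ bids at least $L_j$ on it.

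Choose $m^0\in K$ at which $a_im_i^0=\theta$ for some $i\in A$, and let
$$S=\{i\in A:\ a_im_i^0=\theta\}.$$
At $m^0$ the members of $S$ are at their floors and bid exactly $L_j$ on the items they want. All other active bidders bid more than $L_j$ on the items they want.

Apply Fact 3.2 to an entire solution in $K$ through $m^0$. The coordinates in $S$ of the difference quotients are nonpositive. Hence there is an allocation $x^0$, admissible at $m^0$, with
$$U_i(m^0,x^0)\le0\qquad\text{for all } i\in S. \tag{4}$$

**Bounding utilities.** Let $i\in S$ want $j$. Prices are monotone in the multipliers, so $\pi_{ij}(m)\ge\pi_{ij}(\ell)$ on $K$. The number $\pi_{ij}(\ell)$ is the same for all such $i$, since their floor bids on $j$ coincide. There are two cases.

- Suppose $\pi_{ij}(\ell)<L_j$. Then fewer than $k_j$ competitors have floor bids of at least $L_j$, and they include every active competitor. The remaining bids are constant and below $L_j$. So throughout $K$, bidder $i$ wins a unit of $j$ at a constant price.
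- Suppose $\pi_{ij}(\ell)\ge L_j$, and let $J$ be the set of such items. Put $\alpha_i=1-1/\ell_i\ge0$. Since $v_{ij}=L_j/\ell_i$, the item contributes at most $-\alpha_iL_jx_{ij}$ to $U_i$ on $K$. Equality holds at $(m^0,x^0)$, because a winner pays at most her bid $L_j$.

So there are constants $c_i$ such that, for $i\in S$, $m\in K$ and admissible $x$,
$$U_i(m,x)\le h_i(m_i)+c_i-\alpha_i\sum_{j\in J}L_jx_{ij},$$
with equality at $(m^0,x^0)$. Subtracting that equality and using (4) gives
$$U_i(m,x)\le h_i(m_i)-h_i(\ell_i)-\alpha_i\sum_{j\in J}L_j\big(x_{ij}-x^0_{ij}\big). \tag{5}$$
If $\alpha_i=0$ for some $i\in S$, then (5) proves the lemma for the set $\{i\}$. Assume from now on that all these $\alpha_i$ are positive.

**Comparing allocations.** Fix $m\in K$ and an admissible $x$. Let $R=\{i\in S:m_i>\ell_i\}$. We claim that for every item $j$,
$$\sum_{i\in R}x_{ij}\ \ge\ \sum_{i\in R}x^0_{ij}. \tag{6}$$

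We may assume the right side is positive. Let $N$ be the set of bidders whose bid on $j$ at $m^0$ exceeds $L_j$. A bid equal to $L_j$ is served at $m^0$, so $L_j\ge r_j$ and every member of $N$ receives a full unit there. The right side of (6) is therefore at most $k_j-|N|$.

At $m$, the members of $R$ who want $j$ bid more than $L_j$. Anyone else who does so belongs to $N$, for three reasons: members of $S\setminus R$ bid $L_j$ or $0$; active bidders outside $S$ who want $j$ are in $N$; and inactive bids are constant.

If every member of $R$ who wants $j$ receives a full unit, (6) is immediate. Otherwise a bid above $L_j\geq r_j$ is not fully served, so all $k_j$ units go to $R\cup N$. Then $R$ receives at least $k_j-|N|$, which proves (6).

**Conclusion.** Set $\lambda_i=1/(\kappa_i\alpha_i)$. A coordinate that is differentiable at a time when it equals its floor has derivative zero. So almost everywhere $\frac{d}{dt}\Phi=\sum_{i\in R}U_i/\alpha_i$. Divide (5) by $\alpha_i$, sum over $R$, and apply (6). This gives (3). Finally, $\Phi(m^0)=0$. ∎

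*Proof of Theorems 4.1 and 4.2.* We first show that in a regular market the hypothesis of Lemma 4.3 never holds. Suppose it does. Since $S$ consists of active bidders, some entire solution in $K$ has $\Phi(m(0))=c>0$. By (3), $\Phi(m(t))\ge c$ for all $t\le0$.

The $h_i$ are strictly decreasing, so the middle term of (3) is bounded above by a negative constant on the compact set $K\cap\{\Phi\ge c\}$. Hence $\Phi(m(t))\to\infty$ as $t\to-\infty$, which contradicts compactness.

For Theorem 4.1, let $K$ be the $\omega$-limit set of the solution. The active bidders are exactly those who do not converge. They are not separable, and Lemma 2.1 gives the cycle.

For Theorem 4.2, let $K$ be the union of all entire solutions in $[1,M]^n$. It contains every equilibrium and every $\omega$-limit set. It has no active bidder, so it is a single point. ∎

### 4.2 Extensions

Without regularity there may be a continuum of equilibria, but separability still excludes recurrent motion. Call a solution *recurrent* if it lies in its own $\omega$-limit set. Periodic and quasi-periodic solutions are recurrent.

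**Theorem 4.4.** *Consider any market with separable values, including the finite model of [13]. Every bounded recurrent solution is an equilibrium. Every bounded solution spends a fraction of time tending to $1$ in any neighborhood of the set of equilibria.*

Convergence also degrades gracefully when separability is only approximate.

**Theorem 4.5.** *Let $m^*$ be the equilibrium of a regular separable market. For every $\varepsilon>0$ there is $\eta>0$ such that every $\eta$-solution in $[0,2M]^n$ satisfies $\limsup_{t\to\infty}|m(t)-m^*|\le\varepsilon$.*

Limits of admissible allocations are admissible, and $F$ has convex values. So Theorem 4.5 applies to values close enough to the separable ones, whether they are fixed or random as in the smooth limit of [13].

**Budgets.** Theorems 4.1 and 4.2 also hold if some bidders pace a positive budget instead. For such a bidder, $U_i$ is her budget minus her total spending, her outside spending is continuous, strictly increasing and zero at $m_i=0$, and $m_i\in(0,1]$ is capped at $1$. Her floor is positive, and the proof of Lemma 4.3 applies with $\alpha_i=1$. The cap does not affect (4), because an active bidder's floor is below it. Elsewhere it can only reduce $\dot m_i$.

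## 5 Oscillations in Non-separable ROS Systems

We now turn to the converse. It uses only single-unit second price auctions, with no reserves and with $\kappa_i=1$.

**Theorem 5.1.** *Let $v$ be non-separable, with a connected graph and at least three bidders. Some regular market built on $v$ has a nonempty open set of initial conditions from which no solution converges. This remains true after any sufficiently small change in the values, including one that makes zero values positive.*

### 5.1 Three Motifs

Each of the following graphs has exactly one cycle.

- **Ring.** The bidders are $0,\dots,r+1$, where $r\ge1$. Item $E_t$ is wanted by $t$ and $t+1$, for $0\le t\le r$. Item $P$ is wanted by $r+1$ and $0$.
- **Triple.** Item $E$ is wanted by $0,1,2$. Item $P$ is wanted by $0$ and $2$.
- **Tail.** Items $P$ and $E$ are wanted by $0$ and $1$. Item $D$ is wanted by $0$ and $2$.

We orient the cycle so that it passes from $P$ to bidder $0$.

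**Lemma 5.2.** *Under the hypotheses of Theorem 5.1, the graph of $v$ contains one of these motifs with gain $\rho>1$. Any positive values on the motif with gain $\rho$, together with zero values elsewhere, are built on $v$.*

*Proof.* Take an unbalanced cycle. If it has at least three bidders, it is a ring. Otherwise it has two, and by connectivity a third bidder shares an item with one of them. This gives a triple if that item is on the cycle and a tail if it is not.

To obtain $\rho>1$, reverse the ring, exchange bidders $0$ and $2$ in the triple, or exchange $P$ and $E$ in the tail. Finally, choose the row and column factors successively along a spanning tree of the motif. The value on the remaining edge is determined by the gain. ∎

### 5.2 Resetting Loops

On each motif we construct markets depending on a parameter $\delta$. In rescaled coordinates, their dynamics approach an inclusion that can be solved by hand as $\delta\to0$. Steps in the outside utilities act as walls, and resting against a wall erases small errors.

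Say that an inclusion on a compact box $B$ has a *resetting loop* if there are an open set $O\subset B$, a point $\xi_0\in O$ and a time $T$ with the following property. Every solution starting in $\overline O$ stays in the interior of $B$ during $[0,T]$. Within that time it reaches distance at least $1$ from $O$ and afterwards passes through $\xi_0$.

**Lemma 5.3.** *If an inclusion has a resetting loop, then for small enough $\eta$, no curve that starts in $O$ and is an $\eta$-solution while in $B$ converges.*

**Lemma 5.4.** *For each motif and each $\rho>1$ there are an inclusion with a resetting loop on a box $B$, and regular markets on the motif with gain $\rho$, indexed by $\delta>0$, with the following property. After an affine rescaling of the multipliers, their solutions are $\eta(\delta)$-solutions of the inclusion while in $B$, where $\eta(\delta)\to0$ as $\delta\to0$.*

Both lemmas are proved in Appendix B. We describe the two mechanisms here.

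In the ring and the triple, the last bidder represses bidder $0$ through $P$. All other items are nearly tied and lose money for their winner. When bidder $0$ is high, she takes one of these items and the others rise. Bidder $1$ rises faster than the last bidder, so the last bidder keeps rising for a while after bidder $0$ has fallen back. This delay sustains the oscillation.

In the tail, bidders $0$ and $1$ form a nearly frictionless oscillator, and bidder $2$ supplies energy. When bidder $0$ is at her lowest, bidder $2$ wins $D$ at a profit and raises her bid. Bidder $0$ takes $D$ on her way up. Its price then slowly falls, which gives her a push once per cycle.

### 5.3 Proof of the Main Theorem

*Proof of Theorem 5.1.* Combine Lemmas 5.2–5.4 and fix a sufficiently small $\delta$. Give the bidders outside the motif any regular outside inventory, and start them in a bounded open set. This proves the first claim.

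Now perturb the values by at most $\varepsilon$. Multipliers remain uniformly bounded. Items outside the motif contribute $O(\varepsilon)$ to each utility. New bids on motif items are $O(\varepsilon)$, so they are never among the top two. As $\varepsilon\to0$, the motif's coordinates therefore solve the unperturbed system with error tending to zero, and Lemma 5.3 still applies. ∎

*Proof of Theorem 2.2 and Corollary 2.3.* Values built on separable values are separable, so Theorem 4.2 shows that statement 1 implies statement 2. Statement 2 implies statement 3 trivially, and Theorem 5.1 shows that statement 3 implies statement 1.

On a tree all values are separable by Lemma 2.1. If $G$ has a cycle, choose values on $G$ that make it unbalanced and apply Theorem 5.1. Then give the deleted edges of $G$ small positive values. ∎

## A Missing Proofs from Section 4

*Proof of Theorem 4.4.* Let a bounded solution lie in its $\omega$-limit set $K$, and suppose some bidder is active. The function $\Phi$ of Lemma 4.3 is nonincreasing along the solution. It therefore has a limit, and it equals that limit everywhere on $K$. Since it vanishes somewhere on $K$, it vanishes on all of $K$. Then the members of $S$ are inactive, a contradiction.

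For the second claim, fix a compact box containing the given solution. The solutions on $[0,\infty)$ that stay in this box form a compact metrizable space under locally uniform convergence. Time shifts act continuously on this space. Every weak limit of the empirical distributions of the shifts of our solution is shift-invariant.

By Poincaré recurrence, almost every solution under such a limit is recurrent, and hence constant. The closed set of solutions starting outside a given open neighborhood of the equilibria thus has measure zero under every limit. So the fraction of time spent outside that neighborhood tends to zero. ∎

*Proof of Theorem 4.5.* Otherwise there are $\eta_k\to0$, $\eta_k$-solutions $m^k$ and times $t_k\ge k$ with $|m^k(t_k)-m^*|\ge\varepsilon$. By Fact 3.1, a subsequence of the curves $m^k(t_k+\cdot)$ converges to a bounded entire solution other than $m^*$. A bounded entire solution lies in $[1,M]^n$, since a coordinate above $M$ is unbounded in backward time. This contradicts the proof of Theorem 4.2. ∎

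## B Detailed Construction of the Oscillators

*Proof of Lemma 5.3.* We claim that for small $\eta$, every such curve stays in $B$ during $[0,T]$, reaches distance $1/2$ from $O$, and then returns to $O$ by time $T$.

Otherwise take counterexamples with $\eta\to0$, stopped if they reach the boundary of $B$. By Fact 3.1, a subsequence converges uniformly to a solution starting in $\overline O$. That solution stays in the interior of $B$, so the late terms are not stopped. It also reaches distance $1$ from $O$ and then visits $\xi_0\in O$. Hence the late terms are not counterexamples, a contradiction.

Iterating the claim gives infinitely many excursions. Speeds in $B$ are bounded, so the times of these excursions tend to infinity. ∎

It remains to prove Lemma 5.4. We use two conventions.

- At a jump, an indicator, sign or step function may take any value between its one-sided limits.
- We specify each $h_i$ as a nonincreasing step function on the compact subinterval of $(1,\infty)$ that corresponds to $B$. We then replace it by a regular function of the form (1) whose graph, after rescaling, is within $\delta$ of the filled-in graph of the step function. This is possible because $h_i(1)\geq0$ and the positive density $\varphi_i$ are ours to choose.

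### B.1 The Ring and the Triple

Put $r=1$ for the triple. Write
$$m_0=2+\delta u,\qquad m_t=2+\delta^2y_t\quad(1\le t\le r+1),\qquad z=y_{r+1}.$$

*Repression item.* Give $P$ value $\rho/\delta$ for bidder $0$ and $1/\delta$ for bidder $r+1$. For small $\delta$, bidder $0$ wins it, with utility $(\rho-2)/\delta-\delta z$. Set
$$h_0=-(\rho-2)/\delta+5\delta\,\mathbf 1\{u<-2\}.$$

*Tied items.* An item of *weight* $W$ has value $W\delta^2$ for everyone who wants it. All items other than $P$ will be of this kind, so the gain is $\rho$. The highest multiplier wins such an item, with utility $-W\delta^2(1+O(\delta))$.

In the limit, winning it subtracts $W$ from $\dot y_t$ and has no effect on $\dot u$. Bidder $0$ outbids the others when $u>0$ and is outbid when $u<0$. In both motifs the limit equation for bidder $0$ is
$$\dot u=-z+5\cdot\mathbf 1\{u<-2\}. \tag{7}$$

*The triple.* Give $E$ weight $5$, and set $h_1=2\delta^2$ and $h_2=\delta^2$. With $y=y_1$, the limit equations are
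$$\dot y=2-5x_1,\qquad \dot z=1-5x_2.$$
The shares $x_1,x_2$ vanish when $u>0$. When $u<0$ they sum to $1$ and go to the larger of $y$ and $z$.

*The ring.* Give $E_0$ weight $3r+2$, give $E_r$ weight $4$, and give every other $E_t$ weight $20r$. With suitable constant outside utilities, the limit equations are
$$\dot y_t=2-(3r+2)\mathbf 1\{t=1\}\mathbf 1\{u<0\}+f_t-f_{t-1}\quad(1\le t\le r),\qquad \dot z=1-f_r.$$
Here $f_0=0$, $f_t=10r\,\mathrm{sign}(y_{t+1}-y_t)$ for $1\le t<r$, and $f_r=4\cdot\mathbf 1\{z>y_r\}$.

Suppose $y_1,\dots,y_r$ are not all equal. The velocities of those attaining the maximum sum to at most $2r+4-10r$. The velocities of those attaining the minimum sum to at least $10r-(3r+2)$. At almost every time the velocities within each group agree, so the spread decreases at rate at least $1$.

Hence these coordinates merge and stay merged. Their common value $y$ satisfies
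$$\dot y=2-(3+2/r)\mathbf 1\{u<0\}+f_r/r.$$

*The loop.* In both motifs the velocities are as follows.

| Region | $\dot y$ | $\dot z$ |
|---|---|---|
| $u>0,\ y>z$ | $2$ | $1$ |
| $u<0,\ y>z$ | $-1-2/r$ | $1$ |
| $u<0,\ y=z$ | $-1$ | $-1$ |

When $u<0$, the gap $|y-z|$ closes from either side at rate at least $2$. The last row follows by equating $\dot y$ and $\dot z$. When $u>0$ we always have $\dot y-\dot z\geq1$.

Start at $\xi_0$, given by $u=-2$ and $y=z=1$.

1. While $z>0$, equation (7) holds $u$ at $-2$, and $y=z$ falls to $0$.
2. Measuring time from that moment, $y=z=-t$ and $u=-2+t^2/2$. At $t=2$, $u$ crosses $0$ with velocity $2$.
3. Measuring time from the crossing, $y=-2+2t$, $z=-2+t$ and $u=2t-t^2/2$. At $t=4$, $u$ crosses $0$ with velocity $-2$, and $(y,z)=(6,2)$.
4. Within one unit of time $u$ reaches $-2$. The coordinates $y$ and $z$ meet after time $2r/(r+1)\in[1,2)$, at a height in $[3,4)$. They then descend together to $1$, with $u$ held at $-2$ because $0<z<5$.

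The solution is back at $\xi_0$, and every stage was forced. A solution starting near $\xi_0$ reaches $u=-2$ and $y_1=\dots=y_r=z$ in a short time, and then follows the same loop. So the loop is resetting on any sufficiently large box.

### B.2 The Tail

Fix a small constant $s>0$, independent of $\delta$, and put
$$\gamma=s^3/16,\qquad Y=s^{-5},\qquad z_-=2+s,\qquad z_+=2+2s.$$
Write
$$m_0=1+\delta y,\qquad m_1=2-\delta^2w,\qquad m_2=\frac{1+\delta z}{1+2\delta}.$$
We work in a large box on which $y\ge1/2$ and $z\ge2+s/2$, so that all multipliers exceed $1$. The following values have gain $\rho$.

| Item | Bidder 0 | Bidder 1 | Bidder 2 |
|---|---|---|---|
| $P$ | $\dfrac{2\rho}{\delta(1+\delta Y)}$ | $1/\delta$ | $0$ |
| $E$ | $\dfrac{4\delta^2}{1+\delta Y}$ | $2\delta^2$ | $0$ |
| $D$ | $s$ | $0$ | $s(1+2\delta)$ |

The items act as follows.

- Bidder $0$ always wins $P$, with utility $v_{0P}-2/\delta+\delta w$.
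- In the limit, bidder $1$ wins $E$ when $y<Y$ and loses it when $y>Y$. Winning gives her $-2\delta^2(1+O(\delta))$. The item changes $U_0$ by only $O(\delta^2)$.
- If $y>z$, bidder $0$ wins $D$ with utility $-\delta sz$. If $y<z$, bidder $2$ wins it with utility $\delta s(2-y)$.

Let $g(z)$ equal $1$ below $z_-$, $-\gamma$ between $z_-$ and $z_+$, and $-1$ above $z_+$. Set
$$h_0=2/\delta-v_{0P}+5\delta\,\mathbf 1\{y<1\},\qquad h_1=\delta^2,\qquad h_2=\delta g(z).$$
The limit equations are
$$\dot y=w-sz\,\mathbf 1\{y>z\}+5\cdot\mathbf 1\{y<1\},\qquad \dot w=\mathrm{sign}(Y-y),\qquad \dot z=g(z)+s(2-y)\mathbf 1\{y<z\}.$$

Start at $\xi_0$, given by $(y,w,z)=(1,-1,z_+)$. Asymptotic notation below refers to $s\to0$.

1. *Release.* The coordinates $y$ and $z$ are held at $1$ and $z_+$ until $w=0$. Call that moment $t=0$. From then on $w=t$ and $y=1+t^2/2$.

2. *Taking $D$.* The coordinate $z$ stays at $z_+$ while $y\le2-\gamma/s$. It then changes at rate $O(s^2)$ for time $O(s)$, until $y$ meets it at time $t_1=\sqrt2+O(s)$. Thus $z(t_1)=z_-+\Delta$ with $\Delta=s+O(s^3)$. The crossing is transversal, since $\dot y-\dot z>1$ on both sides.

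3. *The push.* Now $\dot y=t-sz$, and $z$ falls at rate $\gamma$ to $z_-$, where it stays. This takes time $\Delta/\gamma=O(s^{-2})$, during which $y=O(s^{-4})<Y$. From then until $y$ reaches $Y$,
$$y=1+\frac{t^2}{2}-sz_-(t-t_1)-\frac{s\Delta^2}{2\gamma},\qquad \dot y=t-sz_-.$$
Since $s\Delta^2/(2\gamma)=8+O(s^2)$, we obtain
$$y-\tfrac12\dot y^2=-7+O(s). \tag{8}$$

4. *Return.* Above $Y$ we have $\ddot y=-1$, so $y$ comes back to $Y$ with the opposite velocity. Below $Y$ we have $\ddot y=1$, so (8) holds on the descent. Crossing $z_-$ is transversal and changes $\dot y$ by $O(s)$. Hence $y$ reaches $1$ with $w=-4+O(s)$ and $z\in[z_-,z_+]$.

5. *Reset.* Since $-5<w<0$, the coordinate $y$ is held at $1$. Meanwhile $z$ rises at rate $s-\gamma$ and reaches $z_+$ within time $1+O(s^2)$. So when $w$ reaches $-1$, the state is $\xi_0$.

Every stage was forced. A solution starting close enough to $\xi_0$ reaches $y=1$ and $z=z_+$ while $w$ is still negative, and then follows the same loop. The loop is therefore resetting, which completes the proof of Lemma 5.4. ∎
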